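# On the limit laws of kernel spectral density estimators at zeros of the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the spectral density of a causal stationary time series with four moments has a zero of order $2d>1$. For kernels with sufficiently light tails, we expand the kernel estimator at this zero for all bandwidths with $h\to0$ and $nh\to\infty$. For integer $d$, the series may be any nonlinear process whose physical dependence measure has tail sums $o(m^{-d})$. For general $d$, we treat linear filters of weakly dependent nonlinear processes. The expansion consists of a Gaussian term and an independent term generated by the two ends of the sample. As a result, the smoothed periodogram is asymptotically normal if and only if $nh^{4d-1}\to\infty$. With a smooth data taper it is asymptotically normal, at rate $(n/h^{4d-1})^{1/2}$, for all the bandwidths above. For integer $d$ the dependence condition is sharp: under $O(m^{-d})$ the rate survives but the limit law can fail, and under any bound of larger order the rate can fail too. These results correct and extend a theorem stated for $d=1$ by Paparoditis and Politis (2012). A test for overdifferencing is given as an application.

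*Key words and phrases.* Data taper, edge effect, kernel smoothing, non-central limit theorem, overdifferencing, physical dependence.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations from a real stationary series with mean $\mu$ and spectral density $f$, and let
$$I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^n(X_t-\bar X_n)e^{-it\lambda}\Big|^2 .$$
Take a kernel $K$, put $K_h=h^{-1}K(\cdot/h)$, and let $\lambda_j=2\pi j/n$ be the Fourier frequencies. Throughout, the bandwidth satisfies $h\to0$ and $nh\to\infty$. The smoothed periodogram and the lag-window estimator at a frequency $\lambda_0$ are, respectively, a sum and an integral:
$$\hat f^S_n=\frac{2\pi}{n}\sum_{j\in\mathbb Z}K_h(\lambda_j-\lambda_0)I_n(\lambda_j),\qquad \hat f^I_n=\int_{\mathbb R}K_h(\lambda-\lambda_0)I_n(\lambda)\,d\lambda. \tag{1.1}$$
We write $\hat f_n$ for either one. If $f(\lambda_0)>0$, both are asymptotically normal at rate $\sqrt{nh}$ under mild conditions; see Liu and Wu [9] and Characiejus, Kokoszka and Meng [1] for nonlinear series. The limiting variance is proportional to $f^2(\lambda_0)$, so this theory degenerates at a zero of $f$.

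Paparoditis and Politis [14, Theorems 3.2 and 3.3] studied a zero with $f''(\lambda_0)\ne0$. They assumed that $f\in C^4$, that the physical dependence measure is summable, and that $h\sim Cn^{-\delta}$ with $\delta<1/2$. They stated that $\hat f_n$ is asymptotically normal. Their rate is $\sqrt n$ if the fourth order cumulant spectrum satisfies $f_4(\lambda_0,-\lambda_0,-\lambda_0)\neq0$, and $\sqrt{n/h^3}$ otherwise. Our comments concern the spectral part of the 2012 version of [14]; we have not compared it with the text of the later journal version.

Several other works are close to this problem. For overdifferenced linear processes, Phillips [15] obtained orders of magnitude of kernel estimators, and Lee [8] studied their distribution at the origin. Lacroix [7] built tests for a spectral zero from the periodogram. Nonstandard limits when $nh$ stays fixed appear in McElroy and Politis [12] and McElroy and Jach [10], [11]. Leakage into troughs of the spectrum, and its reduction by tapering, are well known; see Dahlhaus [2]. Related effects in the estimation of memory parameters, including non-normal limits, are studied in [5], [16], [18].

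Here we treat nonlinear series, any frequency, any order $2d>1$ of the zero, and the whole range of bandwidths. Under the assumptions of Section 2.1 the conclusions are as follows.

- (A) The $\sqrt n$ case of [14] never occurs.
- (B) There is instead a transition at $h\asymp n^{-1/(4d-1)}$, and $\hat f^S_n$ is asymptotically normal exactly when $nh^{4d-1}\to\infty$. For $d=1$ this means $\delta<1/3$. We find the limit laws at and below the transition, where the two estimators in (1.1) are no longer equivalent.
- (C) A smooth taper removes the transition. For $d=1$, normality at rate $\sqrt{n/h^3}$ then holds for every $\delta\in(0,1)$.
- (D) For integer $d$, the decay rate required of the dependence measure cannot be relaxed. In particular, summability is not enough, even when $f$ is a trigonometric polynomial.

Section 2 deals with untapered data. Section 3 deals with tapers, sharpness, and an application. Section 4 contains the proofs.

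## 2. Estimation from untapered data

### 2.1. Assumptions

Let $X_t=R(\dots,\varepsilon_{t-1},\varepsilon_t)$, where the $\varepsilon_t$ are i.i.d. and $EX_t^4<\infty$. Let $X_{k,0}$ be $X_k$ with $\varepsilon_0$ replaced by an independent copy. Following Wu [19], put
$$\delta_k=\|X_k-X_{k,0}\|_4,\qquad \Theta_m=\sum_{k\ge m}\delta_k .$$
Fix $\lambda_0\in[0,\pi]$. Let $\eta=1$ if $\lambda_0\in\{0,\pi\}$ and $\eta=0$ otherwise. We use three conditions.

**(Z)** $f(\lambda_0+u)=c|u|^{2d}(1+o(1))$ as $u\to0$, for some $c>0$ and $d>1/2$.

**(K)** $K$ is even and continuous almost everywhere, $\int K=1$, and $|K(x)|\le C(1+|x|)^{-\beta}$ for some $\beta>2d+1$.

**(D)** At least one of the following holds.

- **(D1)** $d$ is an integer and $\Theta_m=o(m^{-d})$.
- **(D2)** $X_t-\mu=\sum_{j\ge0}\psi_jU_{t-j}$, with real $\psi_j$ satisfying $\sum_{j\ge m}|\psi_j|=O(m^{-d})$. Here $U_t$ is a centered causal series of the above type, its dependence measure has tail sums $O(m^{-d})$, and its spectral density satisfies $f_U(\lambda_0)>0$.

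Condition (D1) makes no assumption on how the zero arises. If $\delta_k$ decays geometrically and $f\not\equiv0$, then $f$ is analytic, so (Z) and (D1) hold at every zero. Condition (D2) covers fractional differences of nonlinear series.

### 2.2. Asymptotic Results

We begin with the fourth order cumulant spectrum.

**Proposition 2.1.** *If $\Theta_0<\infty$ and $f(\lambda_0)=0$, then for all $t_1,t_2,t_3$,*
$$\sum_{t\in\mathbb Z}e^{-it\lambda_0}\operatorname{cum}(X_t,X_{t_1},X_{t_2},X_{t_3})=0 .$$
*In particular, if the fourth order cumulants are absolutely summable, then $f_4(\lambda_0,\cdot,\cdot)\equiv0$.*

Under (Z) and (D) there is a centered stationary series $Y_t\in L_4$, which is a function of the innovations, such that
$$X_t-\mu=Y_t-e^{i\lambda_0}Y_{t-1}. \tag{2.1}$$
It is constructed in (4.12) and may be complex. It is unique, since the difference of two solutions has autocovariances of constant modulus, and these must tend to zero. For an overdifferenced series, $Y_t$ is the centered series before differencing.

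Let $Y,Y'$ be independent copies of $Y_0$, and define
$$\Lambda=\frac{|Y-Y'|^2}{2\pi}\ \text{ for }\hat f_n^S,\qquad \Lambda=\frac{|Y|^2+|Y'|^2}{2\pi}\ \text{ for }\hat f_n^I. \tag{2.2}$$
Finally, put
$$\sigma_n^2=\frac{h^{4d-1}}{n},\qquad \tau^2=2\pi(1+\eta)c^2\int|x|^{4d}K^2(x)\,dx .$$
The symbol $o_{L_2}(a_n)$ denotes a variable whose $L_2$ norm is $o(a_n)$.

**Theorem 2.1.** *Assume (Z), (K) and (D), and let $h\to0$, $nh\to\infty$. Then*
$$E\hat f_n=ch^{2d}\int|x|^{2d}K(x)\,dx+\frac{E|Y|^2}{\pi n}+o(h^{2d}+n^{-1})$$
*and*
$$\hat f_n-E\hat f_n=\tau\sigma_nZ_n+\frac{\Lambda_n-E\Lambda_n}{n}+o_{L_2}(\sigma_n+n^{-1}).$$
*Here $Z_n$ and $\Lambda_n$ are independent, $Z_n\Rightarrow N(0,1)$, $\Lambda_n\Rightarrow\Lambda$, and in both cases the first two moments converge. In particular,*
$$\operatorname{Var}\hat f_n=\tau^2\sigma_n^2+n^{-2}\operatorname{Var}\Lambda+o(\sigma_n^2+n^{-2}).$$

**Corollary 2.1.** *Under the same assumptions the following hold.*

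*(i) If $nh^{4d-1}\to\infty$, then $\sigma_n^{-1}(\hat f_n-E\hat f_n)\Rightarrow N(0,\tau^2)$.*

*(ii) If $nh^{4d-1}\to\theta\in[0,\infty)$, then*
$$n(\hat f_n-E\hat f_n)\Rightarrow\tau\sqrt\theta\,Z+\Lambda-E\Lambda,$$
*where $Z\sim N(0,1)$ is independent of $\Lambda$.*

*(iii) Some centering and scaling of $\hat f^S_n$ has a nondegenerate normal limit if and only if $nh^{4d-1}\to\infty$. The same is true of $\hat f_n^I$, provided $|Y|$ is not almost surely constant.*

For example, let $X_t=\varepsilon_t-\varepsilon_{t-1}$ with standard normal $\varepsilon_t$, and take $\lambda_0=0$ and $h=n^{-\delta}$ with $1/3<\delta<1$. Then
$$n(\hat f_n^S-E\hat f_n^S)\Rightarrow\frac{\chi_1^2-1}{\pi},\qquad n(\hat f_n^I-E\hat f_n^I)\Rightarrow\frac{\chi^2_2-2}{2\pi}.$$
Thus the statement in [14] fails for $1/3<\delta<1/2$ even for a Gaussian moving average. By (ii) it also fails at $\delta=1/3$. The reason is that the $O(n^{-2})$ part of the variance is not negligible in this range.

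For $d=1$ we have $c=f''(\lambda_0)/2$. The estimator in [14] is normalized as $\hat f_n^S/(2\pi)$. With this taken into account, its variance constant agrees with (i) for $0<\lambda_0<\pi$, and must be doubled at $0$ and $\pi$.

All our results also hold when the data are centered at the true mean $\mu$.

## 3. Tapered data and the role of dependence

### 3.1. Asymptotic Results: smooth tapers

A *smooth taper* is a nonnegative function $w\in C^q(\mathbb R)$, with integer $q\ge d+2$, that vanishes outside $[0,1]$ and is not identically zero. An example is $\sin^{q+1}(\pi x)$ on $[0,1]$. Put $w_t=w(t/n)$ and $\bar X_w=\sum w_tX_t/\sum w_t$. The tapered estimators are given by (1.1) with
$$I_n(\lambda)=\frac{\big|\sum_t w_t(X_t-\bar X_w)e^{-it\lambda}\big|^2}{2\pi\sum_t w_t^2}.$$
Let $\kappa=\int w^4/(\int w^2)^2$, and let $\kappa=1$ when there is no taper.

**Theorem 3.1.** *Assume (Z), (K) and (D), and use a smooth taper. For every bandwidth sequence with $h\to0$ and $nh\to\infty$,*
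$$E\hat f_n=ch^{2d}\int|x|^{2d}K(x)\,dx+o(h^{2d}),\qquad \operatorname{Var}\hat f_n\sim\kappa\tau^2\sigma_n^2,$$
*and*
$$\sqrt{\frac{n}{h^{4d-1}}}\,(\hat f_n-E\hat f_n)\Rightarrow N(0,\kappa\tau^2). \tag{3.1}$$

Without a taper, the fluctuations of $\hat f_n^S$ are never of smaller order than $1/n$. With one, their order is $n^{-2d}(nh)^{2d-1/2}$, which can be brought arbitrarily close to $n^{-2d}$.

### 3.2. Asymptotic Results: sharpness

Condition (D1) might appear to be only a way of making $f$ smooth. The next theorem shows that its rate is needed even when $f$ is as smooth as possible.

**Theorem 3.2.** *Let $d$ be a positive integer, and let $h\to0$, $nh\to\infty$.*

*(i) Assume (Z), (K) and $\Theta_m=O(m^{-d})$. Then $\operatorname{Var}\hat f_n$ is $O(\sigma_n^2+n^{-2})$ without a taper, and $O(\sigma_n^2)$ with a smooth taper.*

*In (ii) and (iii), $\lambda_0=0$. The series has finite moments of all orders, absolutely summable fourth order cumulants, and spectral density $|1-e^{i\lambda}|^{2d}/(2\pi)$. The conclusions hold for every $K\ge0$ satisfying (K). They hold for every smooth taper and bandwidth sequence, and also without a taper when $nh^{4d-1}\to\infty$.*

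*(ii) There is such a series with $\Theta_m=O(m^{-d})$ for which (3.1) fails.*

*(iii) For any positive sequence $\omega_m\to\infty$, there is such a series with $\Theta_m=O(\omega_mm^{-d})$ for which the left side of (3.1) is not tight.*

### 3.3. An Application

Suppose that $X_t$ is the first difference of an observed series. As discussed in [14], stationarity of that series can be tested through $H:f(0)=0$ against $f(0)>0$. Two difficulties were left open there: the dependence of the null distribution on $f_4$, and the choice of bandwidth. Proposition 2.1 removes the first. Theorem 3.1 gives a range of bandwidths for which a simple ratio is asymptotically pivotal.

Take $\lambda_0=0$, $d=1$ and a smooth taper. Let $K_0,K_1$ be even Lipschitz kernels supported in $[-1,1]$, each with integral one, such that $K_0\ge0$ and $\int x^2K_1=0$. Denote the corresponding estimators by $\hat f_{n,0}$ and $\hat f_{n,1}$, and set
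$$S_n=\frac{\sqrt{nh}}{v}\,\frac{\hat f_{n,1}}{\hat f_{n,0}},\qquad v^2=\frac{4\pi\kappa\int x^4K_1^2}{(\int x^2K_0)^2}.$$

**Corollary 3.1.** *Let $nh\to\infty$ and $nh^5\to0$. If $f(u)=cu^2+O(u^4)$ with $c>0$, and (D) holds with $d=1$, then $S_n\Rightarrow N(0,1)$. If $f(0)>0$ and $\Theta_m=O(1/m)$, then $S_n/\sqrt{nh}\to1/v$ in probability.*

Under these conditions, rejecting when $S_n$ exceeds a normal quantile gives a consistent test with the correct asymptotic level.

## 4. Proofs

We use the martingale–coboundary decomposition of Gordin [3] and Phillips and Solo [17], and the approximation by $m$-dependent martingale differences of Liu and Wu [9]. At a zero, the approximation errors must be small relative to $h^d$. Lemmas 4.2 and 4.3 achieve this without a logarithmic loss.

Write $u=\lambda-\lambda_0$, $N=nh$ and $\operatorname{sd}(V)=\|V-EV\|_2$. The Frobenius norm is $\|\cdot\|_F$, and $C$ denotes a generic constant. Without a taper, let $w=1_{(0,1]}$ and $\chi=1$. With a smooth taper, let $\chi=0$.

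For $\hat f_n^S$, let $\nu$ be counting measure on the Fourier frequencies $\{2\pi j/n:j\in\mathbb Z\}$. For $\hat f_n^I$, let $\nu$ be $n/(2\pi)$ times Lebesgue measure. Write $\|a\|_\nu^2=\int|a|^2d\nu$, and put
$$J(\lambda)=n^{-1/2}\sum_tw_t(X_t-\mu)e^{-it\lambda},\qquad T=\int K(u/h)|J|^2d\nu,\qquad s_n=h^{2d}\sqrt N+\chi h .$$
With centering at $\mu$, the estimator equals $T/(N\bar w_n)$, where $\bar w_n=n^{-1}\sum w_t^2\to\int w^2$. Note that $s_n=N(\sigma_n+\chi/n)$.

Let $\mathcal G_s=\sigma(\varepsilon_s,\varepsilon_{s+1},\dots)$ and $Q_s=E(\cdot|\mathcal G_s)-E(\cdot|\mathcal G_{s+1})$. Let $\mathcal H_k$ be the set of complex $\xi\in L_4$ that are functions of $\varepsilon_0,\dots,\varepsilon_k$ and satisfy $E(\xi|\mathcal G_1)=0$. An added subscript $s$ denotes the shift by $s$ time units.

The variable $W_k=Q_0X_k=E(X_k-X_{k,0}|\mathcal G_0)$ belongs to $\mathcal H_k$, and $\|W_k\|_4\le\delta_k$. Martingale convergence and the orthogonality of the $Q_s$ give
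$$X_t-\mu=\sum_{k\ge0}W_{k,t-k},\qquad 2\pi f(\lambda)=E|D(\lambda)|^2,\quad\text{where } D(\lambda)=\sum_{k\ge0}W_ke^{-ik\lambda}. \tag{4.1}$$

If $\Theta_m=O(m^{-d})$, then summation over dyadic blocks gives
$$\sum_{k>m}k^b\delta_k=O(m^{b-d})\quad(0\le b<d),\qquad \sum_{k\le m}k^b\delta_k=O(m^{b-d})\quad(b>d), \tag{4.2}$$
and $\sum_{k\le m}k^d\delta_k=O(\log m)$. If $\Theta_m=o(m^{-d})$, then (4.2) holds with $o$. Condition (D2) implies $\Theta_m=O(m^{-d})$, because $\delta_k\le\sum_{j\le k}|\psi_j|\delta^U_{k-j}$.

**Proof of Proposition 2.1.** Take $\mu=0$ and let $\gamma$ be the autocovariance. The cumulant equals $E(X_tV)$, where
$$V=X_{t_1}X_{t_2}X_{t_3}-\gamma(t_1-t_2)X_{t_3}-\gamma(t_1-t_3)X_{t_2}-\gamma(t_2-t_3)X_{t_1}.$$
Replacing $\varepsilon_s$ by a copy and using Hölder's inequality gives $\|Q_sV\|_{4/3}\le C\sum_{j=1}^3\delta_{t_j-s}$, where $\delta_k=0$ for $k<0$. Hence the double series below converges absolutely, and
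$$\sum_te^{-it\lambda_0}E(X_tV)=\sum_s\sum_{t\ge s}e^{-it\lambda_0}E(W_{t-s,s}\,Q_sV)=\sum_se^{-is\lambda_0}E\big(D_s(\lambda_0)\,Q_sV\big).$$
By (4.1), $D(\lambda_0)=0$ almost surely. $\square$

An *array of range $k$* is a finitely supported sequence $(x_s)$ in which each $x_s$ is the shift by $s$ of some element of $\mathcal H_k$. It is a martingale difference sequence in reversed time. Burkholder's inequality [4, Theorem 2.10] therefore gives
$$\Big\|\sum x_s\Big\|_4\le C\Big\|\Big(\sum|x_s|^2\Big)^{1/2}\Big\|_4\le C\Big(\sum\|x_s\|_4^2\Big)^{1/2}. \tag{4.3}$$

**Lemma 4.1.** *Let $x,y$ be arrays of ranges $k,l$, with $\|x_s\|_4,\|y_s\|_4\le1$. For any matrix $b$, and with an absolute constant $C$,*
$$\Big\|\sum_{s\ne t}b_{st}x_s\bar y_t\Big\|_2\le C\|b\|_F,\qquad \operatorname{sd}\Big(\sum_{s,t}b_{st}x_s\bar y_t\Big)\le C(1+k+l)^{1/2}\|b\|_F .$$

**Proof.** The variables $x_s\sum_{t>s}b_{st}\bar y_t$ are orthogonal. By Hölder's inequality and (4.3), their squared $L_2$ norms are at most $C\sum_t|b_{st}|^2$. The terms with $t<s$ are handled symmetrically. The diagonal products $x_s\bar y_s$ are $\max(k,l)$-dependent and have variances at most one. $\square$

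Let $a$ be bounded and supported in a half-open interval of length $2\pi$. By Parseval's identity, for any set $I$ of $n$ consecutive integers,
$$\sum_{r\in I}|b_a(r)|^2\le\frac{\|a\|_\nu^2}{n},\qquad\text{where } b_a(r)=\frac1n\int a(\lambda)e^{-ir\lambda}d\nu. \tag{4.4}$$
Insert (4.1) into $J$, and apply (4.3) to each $k$ and Lemma 4.1 to each pair $(k,l)$. Whenever $\sum\sqrt k\,\delta_k<\infty$, this yields the rough bounds
$$\sup_\lambda\|J(\lambda)\|_4\le C,\qquad \operatorname{sd}\Big(\int a|J|^2d\nu\Big)\le C\|a\|_\nu. \tag{4.5}$$

We need finer bounds on the band $\mathcal I=[\lambda_0-h,\lambda_0+h]$. Let $L=\lfloor1/h\rfloor$. For an array $x$ supported in $\{1,\dots,n\}$, put
$$F_x(\lambda)=n^{-1/2}\sum_sx_se^{-is\lambda},\qquad \|x\|_*=\sup_I\Big\|\Big(L^{-1}\sum_{s\in I}|x_s|^2\Big)^{1/2}\Big\|_4,$$
where $I$ ranges over sets of $L$ consecutive integers. Clearly $\|x\|_*\le\sup_s\|x_s\|_4$. For a random function $\Phi$ on $\mathcal I$, define
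$$[\Phi]=\inf\sum_r\sup_{\mathcal I}|\varphi_r|\,(1+hk_r)^{1/2}\,\|x^{(r)}\|_* .$$
The infimum is over all countable representations $\Phi=\sum_r\varphi_rF_{x^{(r)}}$, with deterministic measurable functions $\varphi_r$ and arrays $x^{(r)}$ of ranges $k_r$.

**Lemma 4.2.** *We have $\sup_{\mathcal I}\|\Phi(\lambda)\|_4\le C[\Phi]$. If $a$ is bounded and supported in $\mathcal I$, then*
$$\operatorname{sd}\Big(\int a\,\Phi\bar\Psi\,d\nu\Big)\le C\|a\|_\nu[\Phi][\Psi].$$

**Proof.** By the triangle inequality, it suffices to treat $\Phi=F_x$ and $\Psi=F_y$, with ranges $k$ and $l$. The first claim follows from (4.3).

For the second, write $s=jL+v$ with $1\le v\le L$, and expand $e^{-ivu}$ in a power series:
$$F_x(\lambda)=\Big(\frac Ln\Big)^{1/2}\sum_{r\ge0}\frac{(-iLu)^r}{r!}\sum_je^{-ijLu}x^{[r]}_j,\qquad x_j^{[r]}=L^{-1/2}\sum_{v=1}^L\Big(\frac vL\Big)^re^{-i(jL+v)\lambda_0}x_{jL+v}.$$
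Regard each block of $L$ innovations as a single innovation. Then $x^{[r]}$ is an array of range $\lceil k/L\rceil\le1+2hk$, and $\|x_j^{[r]}\|_4\le C\|x\|_*$ by (4.3).

Expand $F_y$ in the same way. Apart from a constant of modulus $1/(r!\,r'!)$, the $(r,r')$ term of the integral is
$$\sum_{j,j'}b(j-j')\,x_j^{[r]}\,\overline{y_{j'}^{[r']}},\qquad b(j)=\frac Ln\int a\,(Lu)^{r+r'}e^{-ijLu}d\nu .$$
Since $|Lu|\le1$ on $\mathcal I$, we have $\sum_{|j|\le n/L}|b(j)|^2\le C(L/n)\|a\|_\nu^2$. For continuous $\nu$ this is Bessel's inequality.

For discrete $\nu$ it follows from the large sieve [13]. That result states that, for points $z_l$ which are $\Delta$-separated modulo one and any interval $I$ of integers,
$$\sum_{j\in I}\Big|\sum_la_le^{2\pi ijz_l}\Big|^2\le(|I|+\Delta^{-1})\sum_l|a_l|^2.$$
Here $\Delta=L/n$.

The matrix $(b(j-j'))$ thus has Frobenius norm at most $C\|a\|_\nu$. Apply Lemma 4.1 and sum over $r,r'$. $\square$

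For a single variable $\xi$, define
$$\|\xi\|_{(m)}=\Big\|\Big(m^{-1}\sum_{s=1}^m|\xi_s|^2\Big)^{1/2}\Big\|_4 .$$
This is a norm, and it is at most $\|\xi\|_4$. If a set $S$ is covered by $r$ intervals of $m$ integers, then
$$\Big\|\Big(\sum_{s\in S}|\xi_s|^2\Big)^{1/2}\Big\|_4\le(rm)^{1/2}\|\xi\|_{(m)}. \tag{4.6}$$
Let (D0) denote the condition that $d$ is an integer and $\Theta_m=O(m^{-d})$.

**Lemma 4.3.** *Assume (Z) and either (D0) or (D2). There are $m\le1/h$, variables $\xi\in\mathcal H_m$ and $W'_k\in\mathcal H_k$, and deterministic functions $\varphi,\rho_k$, all possibly depending on $n$, such that*
$$D(\lambda)=\varphi(\lambda)\xi+\sum_k\rho_k(\lambda)W'_k\qquad(\lambda\in\mathcal I).$$
*They satisfy $\sup_{\mathcal I}|\varphi|=O(h^d)$, $\|\xi\|_{(m)}=O(1)$, $\|\xi\|_4=O(\log(1/h))$ and*
$$\mathcal E:=\sum_k\sup_{\mathcal I}|\rho_k|\,(1+hk)^{1/2}\|W'_k\|_4=O(h^d).$$
*Under (D) one can arrange in addition that $mh\to0$, $\mathcal E=o(h^d)$ and $E|\xi|^2=1$, that $\xi$ is real when $\eta=1$, and that $|\varphi|^2=2\pi c|u|^{2d}+o(h^{2d})$ uniformly on $\mathcal I$.*

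**Proof.** Let $p$ be the largest integer less than $d$, and put $V_k=e^{-ik\lambda_0}W_k$. By (4.2), $D$ is $p$ times continuously differentiable in $L_2$. By (4.1) and (Z), $\|D(\lambda_0+u)\|_2=o(|u|^p)$. Hence its Taylor coefficients vanish:
$$\sum_kk^rV_k=0,\qquad r=0,\dots,p. \tag{4.7}$$

*The case (D0).* Put $\xi^{(m)}=\sum_{k\le m}k^dV_k/d!$. By (4.7),
$$D(\lambda)=(-iu)^d\xi^{(m)}+\sum_k\rho_kV_k,\qquad \rho_k=e^{-iku}-\sum_{r<d}\frac{(-iku)^r}{r!}-1_{\{k\le m\}}\frac{(-iku)^d}{d!}. \tag{4.8}$$
Let $|u|\le h\le1/m$. Then $|\rho_k|\le C(k/m)^{d+1}$ for $k\le m$, and $|\rho_k|\le C(k/m)^{d-1}$ for $k>m$. Therefore
$$\mathcal E\le e(m)m^{-d},\qquad e(m)=C\Big(m^{-1}\sum_{k\le m}k^{d+1}\delta_k+m^{1/2}\sum_{k>m}k^{d-1/2}\delta_k\Big). \tag{4.9}$$
By (4.2), $e(m)$ is bounded, and it tends to zero under (D1). Taking $u=h=1/m$ in (4.8) and (4.9) shows that $\|\xi^{(m)}\|_2$ is bounded. Under (D1) it also shows that $\|\xi^{(m)}\|_2^2\to2\pi c$.

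In $L_4$, the triangle inequality gives only $\|\xi^{(m)}\|_4=O(\log m)$. We claim that nevertheless
$$\sup\{\|\xi^{(m)}\|_{(m)}:m=4,4^2,\dots\}<\infty. \tag{4.10}$$
Let $\xi\in\mathcal H_m$. The averages of $|\xi_s|^2$ over four consecutive stretches of length $m$ are $1$-dependent. Each has mean $\|\xi\|_2^2$ and variance at most $\|\xi\|_{(m)}^4$. Hence
$$\|\xi\|_{(4m)}^4\le\|\xi\|_2^4+\tfrac{10}{16}\|\xi\|_{(m)}^4 .$$
Also $\|\xi^{(4m)}-\xi^{(m)}\|_4\le(4m)^d\Theta_m\le C$. Combining these bounds,
$$\|\xi^{(4m)}\|_{(4m)}\le C+(5/8)^{1/4}\|\xi^{(m)}\|_{(m)},$$
which proves (4.10).

For the first assertion of the lemma, let $m$ be the power of $4$ in $(1/(4h),1/h]$. Under (D1), choose instead powers of $4$ with $m\to\infty$ and with $mh\to0$ so slowly that $e(m)(mh)^{-d}\to0$. Then divide $\xi^{(m)}$ by its $L_2$ norm, and multiply $(-iu)^d$ by the same number.

*The case (D2).* We have $D=\psi D^U$, where $\psi(\lambda)=\sum_j\psi_je^{-ij\lambda}$ and $|\psi|^2=f/f_U$ near $\lambda_0$. Let $m\to\infty$ with $mh\to0$, and take
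$$\xi=\sum_{k\le m}e^{-ik\lambda_0}W_k^U,\qquad \varphi=\psi,\qquad W_k'=W_k^U,\qquad \rho_k=\psi\cdot\big(e^{-ik\lambda}-1_{\{k\le m\}}e^{-ik\lambda_0}\big).$$
Then $\|\xi\|_4\le C$, $E|\xi|^2\to2\pi f_U(\lambda_0)$, and
$$\mathcal E\le Ch^d\Big(mh+\sum_{k>m}\sqrt k\,\delta_k^U\Big)=o(h^d).$$
Normalize $\xi$ as before. $\square$

Define the martingale part of $J$ by
$$M(\lambda)=n^{-1/2}\sum_{s=1}^nw_sD_s(\lambda)e^{-is\lambda}.$$
Lemma 4.3 and (4.6) give
$$[M]=O(h^d). \tag{4.11}$$

Next put
$$R_t(\lambda)=\sum_{k\ge1}\sum_{v=1}^ke^{-iv\lambda}W_{k,t+v-k},\qquad Y_t=-R_t(\lambda_0). \tag{4.12}$$
By (4.3), the $k$th term has $L_4$ norm at most $C\sqrt k\,\delta_k$, which is summable because $d>1/2$. So $R_t$ is continuous in $L_4$ as a function of $\lambda$, uniformly in $t$.

For each $k$ in (4.1), split the sum over time as $\sum_{t=1}^n=\sum_{t=k+1}^{k+n}+\sum_{t=1}^k-\sum_{t=n+1}^{n+k}$. Without a taper, this gives
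$$J=M+B,\qquad B(\lambda)=n^{-1/2}\big(R_0(\lambda)-e^{-in\lambda}R_n(\lambda)\big). \tag{4.13}$$
Since $D(\lambda_0)=0$, the case $n=1$, $\lambda=\lambda_0$ of this identity is (2.1).

**Lemma 4.4.** *Assume (Z) and either (D0) or (D2). Then $\sup_{\mathcal I}\|J(\lambda)\|_4=O(h^d+\chi n^{-1/2})$. Moreover, uniformly over real $a$ supported in $\mathcal I$ with $|a|\le1$,*
$$\int a|J|^2d\nu=\int a|M|^2d\nu+\frac\chi n\int a\,|Y_0-e^{-in\lambda}Y_n|^2d\nu+o_{L_2}(s_n).$$

**Proof.** Fix $\alpha$ such that
$$1/2<\alpha<\min(1,d),\qquad (4d-1)(1-\alpha)<d. \tag{4.14}$$
This is possible because the last inequality holds at $\alpha=\min(1,d)$. For $d<1$ it then reads $(2d-1)^2>0$.

*No taper.* The bound on $J$ follows from (4.11), (4.13) and Lemma 4.2. Since $\nu(\mathcal I)=O(N)$ and $R_t$ is continuous in $L_4$, the integral $\int a|B|^2d\nu$ equals the stated edge term up to $o_{L_2}(h)$. It remains to bound $\int aM\bar B\,d\nu$.

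By Lemma 4.3, $M=\sum_r\varphi_rF_{x^{(r)}}$ with $\|x^{(r)}_s\|_4\le1$ and $\sum_r\sup|\varphi_r|=O(h^d\log(1/h))$. Consider one term $\varphi F_x$, scaled so that $|\varphi|\le1$. Pair it with the part of $B$ coming from the $k$th term of $R_t$, where $t\in\{0,n\}$. Up to sign, the result is
$$\sum_{s=1}^n\sum_{v=1}^kb_{a\varphi}(s-t-v)\,x_s\,W_{k,t+v-k}.$$
By (4.4) and Lemma 4.1, the terms with $s\ne t+v-k$ have total $L_2$ norm at most $C\sqrt{hk}\,\delta_k$. There are at most $\min(k,n)\le k^\alpha n^{1-\alpha}$ other terms. Each has norm at most $Ch\delta_k$, because $|b_{a\varphi}|\le Ch$. Summing over $k$ and $r$,
$$\Big\|\int aM\bar B\,d\nu\Big\|_2\le C\log(1/h)\big(h^{d+1/2}+h^{d+1}n^{1-\alpha}\big).$$
The first term is $o(h)$. The second is $o(s_n)$ by (4.14), since
$$s_n\ge(h^{2d}\sqrt N)^{2-2\alpha}h^{2\alpha-1}=n^{1-\alpha}h^{1+(4d-1)(1-\alpha)}.$$

*Smooth taper.* By (4.1),
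$$J-M=n^{-1/2}\sum_k\sum_se^{-is\lambda}\,\Gamma_s(k)V_{k,s},\qquad \Gamma_s(x)=\Big\{w\Big(\frac{s+x}n\Big)-w\Big(\frac sn\Big)\Big\}e^{-ixu}.$$
For $|u|\le h$, $x\ge0$ and $r\le q$, Leibniz' rule gives $|\Gamma_s^{(r)}(x)|\le Ch^rN^{-1}(1+hx)$. Also $|\Gamma_s(x)|\le C(x/n)^\alpha$. The derivatives at $x=0$ vanish unless $0<s<n$.

Let $m$ be the power of $4$ in $(1/(4h),1/h]$. Obtain $\tilde\Gamma_s(k)$ from $\Gamma_s(k)$ by subtracting the Taylor polynomial at zero, of degree $\lfloor d\rfloor$ if $k\le m$ and of degree $p$ if $k>m$. By (4.7),
$$\sum_k\Gamma_s(k)V_{k,s}=\Gamma_s^{(d)}(0)\,\xi_s^{(m)}+\sum_k\tilde\Gamma_s(k)V_{k,s},$$
where the first term is present only for integer $d$. In that case (D0) holds, and by (4.3), (4.6) and (4.10) this term contributes $O(h^d/N)$ to $\|J-M\|_4$.

For the other terms,
$$|\tilde\Gamma_s(k)|\le\begin{cases}CN^{-1}(hk)^{\lfloor d\rfloor+1},&k\le m,\\ C(k/n)^\alpha+CN^{-1}(hk)^p,&k>m.\end{cases}$$
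For each $k$, at most $2n$ values of $s$ contribute. Thus (4.2) and (4.3) give $\sup_{\mathcal I}\|J-M\|_4=O(h^dN^{-\alpha})$. Together with (4.11), this gives the bound on $J$, and also
$$\Big\|\int a\,(|J|^2-|M|^2)\,d\nu\Big\|_2=O(h^{2d}N^{1-\alpha})=o(s_n).\qquad\square$$

**Proof of Theorems 2.1 and 3.1.** Put $\tau_K^2=2\pi(1+\eta)c^2\int w^4\int|x|^{4d}K^2$. Without requiring $\int K=1$, we show that
$$T-ET=\tau_Kh^{2d}\sqrt N\,Z_n+\chi h\Big(\int K\Big)(\Lambda_n-E\Lambda_n)+o_{L_2}(s_n), \tag{4.15}$$
with $Z_n,\Lambda_n$ as in Theorem 2.1, and that
$$ET=cNh^{2d}\int w^2\int|x|^{2d}K+\chi h\Big(\int K\Big)E\Lambda+o(Nh^{2d}+\chi h). \tag{4.16}$$

We shall use the following remark twice. Suppose that $T^{(\epsilon)}$ has an expansion of the form (4.15), with coefficients that converge to the required ones as $\epsilon\to0$. Suppose also that
$$\lim_{\epsilon\to0}\limsup_n\operatorname{sd}(T-T^{(\epsilon)})/s_n=0.$$
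Then (4.15) holds for $T$, as is seen by letting $\epsilon=\epsilon_n\to0$ slowly enough.

*Step 1: reduction to independent variables.* Suppose that $K$ has compact support. After rescaling $h$, we may assume that the support lies in $[-1,1]$. Take $m,\xi,\varphi$ from the last part of Lemma 4.3, and choose integers $\ell$ with $\ell/m\to\infty$ and $\ell h\to0$. For $1\le j\le\lfloor n/\ell\rfloor-3$, put
$$\zeta_j=\ell^{-1/2}\sum_{v=1}^{\ell-m}e^{-iv\lambda_0}\xi_{j\ell+v},\qquad G(\lambda)=\Big(\frac\ell n\Big)^{1/2}\sum_jw_{j\ell}\,e^{-ij\ell\lambda}\zeta_j .$$
The variable $\zeta_j$ depends only on the $\varepsilon_s$ with $j\ell<s\le(j+1)\ell$. So the $\zeta_j$ are i.i.d. and centered, with $E|\zeta_j|^2\to1$. By (4.3) and (4.6), $\|\zeta_j\|_4\le C$. If $\eta=1$ they are real. If $\eta=0$, then
$$E\zeta_j^2=\ell^{-1}E\xi^2\sum_{v=1}^{\ell-m}e^{-2iv\lambda_0}\to0 .$$

Let $F=n^{-1/2}\sum_sw_s\xi_se^{-is\lambda}$. By Lemma 4.3, $[F]=O(1)$ and $[M-\varphi F]=o(h^d)$. We pass from $F$ to $G$ by three changes.

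1. Delete the indices $s$ that occur in no $\zeta_j$. Within $L$ consecutive integers, these are covered by $O(L/\ell+\ell/m)$ intervals of length $m$. By (4.6), this change has size $O((m/\ell+\ell h)^{1/2})$ in $[\,\cdot\,]$.
2. Replace $w_{j\ell+v}$ by $w_{j\ell}$. This change has size $O(\ell/n)$.
3. Multiply the term with $s=j\ell+v$ by $e^{ivu}=\sum_r(i\ell u)^r(v/\ell)^r/r!$. This change has size $O(\ell h)$.

Hence $[F-G]\to0$. With $g(x)=|x|^{2d}K(x)$, Lemma 4.2 now gives
$$\operatorname{sd}\Big(\int K(u/h)|M|^2d\nu-2\pi ch^{2d}\int g(u/h)|G|^2d\nu\Big)=o(h^{2d}\sqrt N). \tag{4.17}$$

For $t\in\{0,n\}$, let $Y_t^*=E(Y_t\mid\varepsilon_s,\ |s-t|\le\ell)$. Then $\|Y_t^*-Y_t\|_4\to0$, and $Y_0^*$, $Y_n^*$ and $(\zeta_j)$ are independent. Define $\Lambda_n$ by (2.2), with $Y_0^*,Y_n^*$ in place of $Y,Y'$. Then $\Lambda_n\Rightarrow\Lambda$, its first two moments converge, and
$$\frac1n\int K(u/h)|Y_0-e^{-in\lambda}Y_n|^2d\nu=h\Big(\int K\Big)\Lambda_n+o_{L_2}(h). \tag{4.18}$$
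For discrete $\nu$, this holds because $e^{-in\lambda}=1$ at the Fourier frequencies and the Riemann sums of $K$ converge. For continuous $\nu$, the mixed term is negligible by the Riemann–Lebesgue lemma, since $N\to\infty$.

As $E|M(\lambda)|^2=2\pi\bar w_nf(\lambda)$, Lemma 4.4 and (4.18) already give (4.16) for compactly supported $K$.

*Step 2: the Gaussian term.* Approximate $g$ in $L_2(\mathbb R)$ by an even $C^\infty$ function $g_1$ supported in $[-1,1]$. By Lemma 4.2 and Riemann integrability,
$$\limsup_nN^{-1/2}\operatorname{sd}\Big(\int(g-g_1)(u/h)|G|^2d\nu\Big)\le C\|g-g_1\|_{L_2(\mathbb R)}.$$
By the remark above, we may therefore assume that $g$ is smooth and nonzero. Its transform $\hat g(y)=\int g(x)e^{-ixy}dx$ is real, even and rapidly decreasing.

For discrete $\nu$, Poisson summation gives
$$\int g(u/h)e^{-ir\lambda}d\nu=\frac N{2\pi}\sum_{k\in\mathbb Z}e^{-i(r+kn)\lambda_0}\,\hat g\big(h(r+kn)\big).$$
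For continuous $\nu$, only the term $k=0$ is present. Thus
$$\int g(u/h)|G|^2d\nu=\sum_{j,j'}(b_{jj'}+b'_{jj'})\zeta_j\bar\zeta_{j'},$$
where
$$b_{jj'}=\frac{\ell h}{2\pi}w_{j\ell}w_{j'\ell}\,e^{-i(j-j')\ell\lambda_0}\,\hat g\big(\ell h(j-j')\big),\qquad |b'_{jj'}|\le\frac{C\ell h}{\{1+h(n-\ell|j-j'|)\}^2}.$$
For $j\ge j'$ we have $n-\ell|j-j'|=(n-\ell j)+\ell j'$, and it follows that $\|b'\|_F=O(1)$. Also $\sum_j|b_{jj}|^2=O(N\ell h)=o(N)$. By Lemma 4.1 with range zero, both $b'$ and the diagonal of $b$ contribute $o(\sqrt N)$ to the standard deviation.

What remains is the martingale
$$\mathcal M_n=\sum_j2\operatorname{Re}(\zeta_j\Xi_j),\qquad \Xi_j=\sum_{j'<j}b_{jj'}\bar\zeta_{j'}.$$
Let $b_-$ be the strictly lower triangular part of $b$. Its absolute row and column sums are bounded, so its operator norm is bounded. Since $\ell h\to0$ and $N\to\infty$, Riemann sums and Plancherel's identity give
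$$\frac{2\|b_-\|_F^2}{N}\to\frac1{4\pi^2}\int w^4\int\hat g^2=\frac1{2\pi}\int w^4\int g^2=:v_g .$$

The sum of the conditional variances of the increments of $\mathcal M_n$ is
$$2E|\zeta_1|^2\sum_j|\Xi_j|^2+2\operatorname{Re}\Big(E\zeta_1^2\sum_j\Xi_j^2\Big)=2(1+\eta+o(1))\sum_j|\Xi_j|^2,$$
where the $o(1)$ term has a deterministic bound. Here we used that $\zeta_j$ and $\Xi_j$ are real when $\eta=1$.

Now $E\sum_j|\Xi_j|^2\sim Nv_g/2$. By Lemma 4.1,
$$\operatorname{sd}\Big(\sum_j|\Xi_j|^2\Big)\le C\|b_-^*b_-\|_F=O(\sqrt N).$$
So the sum of the conditional variances, divided by $N$, tends to $(1+\eta)v_g$ in $L_1$. Lyapunov's condition also holds, because (4.3) gives
$$\sum_jE|\zeta_j\Xi_j|^4\le C(n/\ell)(\ell h)^2=o(N^2).$$

By the martingale central limit theorem [4, Corollary 3.1], these two facts imply
$$Z_n:=\{(1+\eta)v_gN\}^{-1/2}\mathcal M_n\Rightarrow N(0,1).$$
Moreover $EZ_n=0$, $EZ_n^2\to1$, and $Z_n$ is independent of $\Lambda_n$. Together with Lemma 4.4, (4.17) and (4.18), this proves (4.15) for compactly supported $K$.

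*Step 3: the tails of the kernel.* We claim that, for all large $n$, all $h'\ge h$, and all real $a$ with $|a|\le1$ supported in $\{|u|\le h'\}$,
$$\operatorname{sd}\Big(\int a|J|^2d\nu\Big)\le C\big(h'^{\,2d}\sqrt{nh'}+\chi h'\big),\qquad \sup_{|u|\le h'}\|J(\lambda)\|_4\le C\big(h'^{\,d}+\chi n^{-1/2}\big). \tag{4.19}$$
Otherwise the ratio of the two sides of one inequality diverges along some sequence $(n,h',a)$ with $n\to\infty$. Pass to a subsequence on which $h'$ either tends to zero or is bounded away from zero. In the first case, (4.11) and Lemmas 4.2 and 4.4, applied with bandwidth $h'$, give a contradiction. In the second, (4.5) does, after the support is split into $O(1+h')$ periods.

Apply (4.19) to the shells $2^{r-1}h<|u|\le2^rh$, on which $|K(u/h)|\le C2^{-r\beta}$. The part of $T$ coming from $|u|>2^{r_0}h$ has standard deviation at most
$$C2^{-r_0(\beta-2d-1/2)}s_n .$$
Its mean is at most $C2^{-r_0(\beta-2d-1)}(Nh^{2d}+\chi h)$ in absolute value. Letting $r_0\to\infty$ proves (4.15) and (4.16) under (K).

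*Step 4: the estimated mean.* Centering at the (tapered) sample mean replaces $J(\lambda)$ by $J(\lambda)-J(0)H(\lambda)$, where $H(\lambda)=\sum w_te^{-it\lambda}/\sum w_t$. Summation by parts gives
$$|H(\lambda)|\le C\{1+n\operatorname{dist}(\lambda,2\pi\mathbb Z)\}^{-q},$$
with $q=1$ when there is no taper. The resulting change in $T$ has $L_2$ norm at most
$$C\int|K(u/h)|\,|H(\lambda)|\,\|J(0)\|_4\big(\|J(\lambda)\|_4+|H(\lambda)|\,\|J(0)\|_4\big)\,d\nu .$$
We bound this integral by regions.

- For fixed $u_0>0$, the region $|u|>u_0$ contributes $O(h^\beta\log n)$, by (4.5) and (K).
- If $\lambda_0=0$, then by (4.19) the region $|u|\le1$ contributes at most
$$C\Big(h^{2d}+\frac\chi n\Big)\int\frac{d\nu}{(1+|u|/h)(1+n|u|)}=O\Big(\Big(h^{2d}+\frac\chi n\Big)\log N\Big).$$
- If $\lambda_0>0$, then $|H|\le Cn^{-q}$ on $|u|\le\lambda_0/2$. By (4.5) and (4.19), this region contributes $O\{Nn^{-q}(h^d+\chi n^{-1/2}+n^{-q})\}$.

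Each of these bounds is $o(s_n)$. Finally, divide (4.15) and (4.16) by $N\bar w_n$, and note that $E\Lambda=E|Y|^2/\pi$. This proves both theorems. $\square$

**Proof of Corollary 2.1.** Parts (i) and (ii) follow from Theorem 2.1, because $n^2\sigma_n^2=nh^{4d-1}$.

For (iii), note that $Y$ is not constant, by (2.1). Since $P(|Y-Y'|<\epsilon)>0$ for every $\epsilon>0$, the variable $|Y-Y'|$ is not constant either. In the stated cases $\Lambda$ is therefore nonnegative and nondegenerate, and hence not normal.

If $nh^{4d-1}\not\to\infty$, then (ii) applies along a subsequence. By Cramér's decomposition theorem, the limit there is not normal. It is also nondegenerate, so by the convergence of types theorem no other normalization can give a nondegenerate normal limit. $\square$

**Proof of Theorem 3.2.** The bounds (4.19) and Step 4 require only (Z) and (D0). Applying (4.19) to the central band and to all the shells proves (i).

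For (ii) and (iii), we split white noise into dyadic frequency bands and give each band its own stochastic volatility.

*Construction.* Let $P_0=1$ and
$$P_r(\lambda)=\prod_{j=0}^{r-1}\cos^{2d+2}(2^{j-1}\lambda)=\Big(\frac{\sin(2^{r-1}\lambda)}{2^r\sin(\lambda/2)}\Big)^{2d+2}.$$
Then $P_r-P_{r+1}$ is an even, nonnegative trigonometric polynomial of degree $O(2^r)$. By the Fejér–Riesz theorem, there is a real polynomial $\psi_r(z)=\sum_k\psi_{r,k}z^k$ of degree $O(2^r)$ such that
$$|\psi_r(e^{i\lambda})|^2=|1-e^{i\lambda}|^{2d}\{P_r(\lambda)-P_{r+1}(\lambda)\}.$$
These functions sum over $r\ge0$ to $|1-e^{i\lambda}|^{2d}$. On $[-\pi,\pi]$ we have $P_r(\lambda)\le C(1+2^r|\lambda|)^{-2d-2}$. Hence, by Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_k\psi_{r,k}^2\le C2^{-r(2d+1)},\qquad \sum_k|\psi_{r,k}|\le C2^{-rd}. \tag{4.20}$$

Take integers $A_r$ with $A_0=1$ and $A_r\le A_{r+1}\le A_r+1$, and put $m_r=A_r2^r$. Let $\varepsilon_t=(e_{r,t},e'_{r,t})_{r\ge0}$ consist of independent standard normal variables; it can be coded as one real variable. Define
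$$v_{r,t}=m_r^{-1/2}\sum_{k=0}^{m_r-1}e'_{r,t-k},\qquad X_t^{(r)}=\sum_k\psi_{r,k}\,v_{r,t-k}\,e_{r,t-k},\qquad X_t=\sum_{r\ge0}X_t^{(r)}.$$
The series $(v_{r,t}e_{r,t})_t$ are independent white noises of unit variance. So $X_t$ has the required spectral density, and by (4.20) it has all moments.

A fourth order cumulant of the $r$th noise vanishes unless its indices form two equal pairs, at times $s$ and $t$ say. It is then at most $3\operatorname{Cov}(v_{r,s}^2,v_{r,t}^2)$. The absolute sum of the fourth order cumulants of $X_t$ is thus at most $C\sum_rm_r2^{-4rd}<\infty$.

Replacing $\varepsilon_0$ by a copy does not change $X_k^{(r)}$ for $k>Cm_r$. For other $k$, the change has $L_4$ norm at most $C|\psi_{r,k}|+Cm_r^{-1/2}2^{-r(d+1/2)}$. Therefore
$$\Theta_m\le C\sum_{r:\,Cm_r\ge m}A_r^{1/2}2^{-rd}\le CA_{\lceil\log_2m\rceil}^{d+1/2}\,m^{-d}.$$
In the last step, the sum is bounded by a multiple of its first term, and $2^{-rd}=A_r^dm_r^{-d}$. For (ii), take $A_r\equiv1$. For (iii), let $A_r\to\infty$ so slowly that $\Theta_m=O(\omega_mm^{-d})$.

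*A lower bound on the variance.* Since $K\ge0$, we can write $\hat f_n=\mathbf X^\top\mathbf Q\mathbf X$, where $\mathbf X=(X_1,\dots,X_n)^\top$ and $\mathbf Q$ is positive semidefinite. Let $\mathcal V$ be the $\sigma$-field generated by the $e'_{r,t}$. Given $\mathcal V$, the vector $\mathbf X$ is centered Gaussian, with covariance matrix $\Sigma_{\mathcal V}$ say. By Jensen's inequality,
$$E\operatorname{Var}(\hat f_n|\mathcal V)=2E\|\mathbf Q^{1/2}\Sigma_{\mathcal V}\mathbf Q^{1/2}\|_F^2\ge2\|\mathbf Q^{1/2}(E\Sigma_{\mathcal V})\mathbf Q^{1/2}\|_F^2 .$$
The right side is the variance of the estimator for the $d$th difference of Gaussian white noise. By Theorem 2.1 or 3.1, it equals $(\kappa\tau^2+o(1))\sigma_n^2$.

Next,
$$E(\hat f_n|\mathcal V)=\sum_r\sum_sc_{r,s}v_{r,s}^2,\qquad c_{r,s}\ge0 .$$
Here $\sum_sc_{r,s}$ is the mean of the estimator computed from $X^{(r)}$ alone. We bound it from below for one value of $r$. In what follows, $c_1$ denotes a generic positive constant.

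Choose $0<x_1<x_2$ with $K\ge c_1$ on $[x_1,x_2]$, and choose $r=r(n)$ with $1/2<2^rx_2h\le1$. The formula for $P_r$ shows that $|\psi_r(e^{i\lambda})|^2\ge c_1h^{2d}$ on $[x_1h/2,\,2x_2h]$, and that $|\psi_r(e^{i\lambda})|^2\le Ch^{2d}$ everywhere.

Let $J^{(r)}$ be the transform $J$ computed from $X^{(r)}$. Since $|\sum_tw_te^{ity}|\ge c_1n$ for $|y|\le1/n$, we have, for $\lambda\in[x_1h,x_2h]$ and large $n$,
$$E|J^{(r)}(\lambda)|^2=\frac1{2\pi n}\int_{-\pi}^\pi|\psi_r(e^{i(\lambda+y)})|^2\Big|\sum_tw_te^{ity}\Big|^2dy\ge c_1h^{2d}.$$
On the same interval, the centering term satisfies $\|J^{(r)}(0)H(\lambda)\|_2=O(h^d/N)$. Hence $\sum_sc_{r,s}\ge c_1h^{2d}$.

For large $n$, the sequence $(c_{r,s})_s$ is supported in an interval of $2n$ integers. Divide this interval into at most $4n/m_r+1$ pieces of diameter at most $m_r/2$. The terms of $E(\hat f_n|\mathcal V)$ with different $r$ are independent, so the Cauchy–Schwarz inequality gives
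$$\operatorname{Var}E(\hat f_n|\mathcal V)\ge2\sum_{s,t}c_{r,s}c_{r,t}\Big(1-\frac{|s-t|}{m_r}\Big)_+^2\ge\frac{(\sum_sc_{r,s})^2}{2(4n/m_r+1)}\ge c_1\min(A_r,N)\,\sigma_n^2 .$$
Altogether,
$$\sigma_n^{-2}\operatorname{Var}\hat f_n\ge\kappa\tau^2+c_1\min(A_{r(n)},N)+o(1). \tag{4.21}$$

*From variances to laws.* The variable $\hat f_n$ is an $L_2$ limit of polynomials of degree at most four in Gaussian variables. On this class, the $L_4$ norm is at most an absolute constant times the $L_2$ norm [6, Theorem 5.10]. By the Paley–Zygmund inequality, tightness of $\sigma_n^{-1}(\hat f_n-E\hat f_n)$ therefore implies that its variances are bounded, and hence that its fourth moments are bounded.

In case (iii), the right side of (4.21) diverges, so tightness is impossible. In case (ii), (3.1) would imply by uniform integrability that the variances converge to $\kappa\tau^2$. This contradicts (4.21). $\square$

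**Proof of Corollary 3.1.** We have
$$E|J(\lambda)|^2=\int_{-\pi}^\pi f(\lambda+y)\,n^{-1}\Big|\sum_tw_te^{ity}\Big|^2dy .$$
The weight in this integral is even, has total mass $2\pi\bar w_n$, and is at most $Cn(1+n|y|)^{-6}$.

Under the null hypothesis, it follows that
$$E|J(\lambda)|^2=2\pi\bar w_nc\lambda^2+O(n^{-2}+h^4),\qquad|\lambda|\le h .$$
Since $K_1$ is Lipschitz and $\int x^2K_1=0$, we have $\int K_1(\lambda/h)\lambda^2d\nu=O(h^2)$. Using Step 4, together with $\sigma_n=h^2/\sqrt N$ and $Nh^4\to0$, we obtain
$$E\hat f_{n,1}=O(h^2/N+n^{-2}+h^4)+o(\sigma_n)=o(\sigma_n).$$
Theorem 3.1 now gives
$$\hat f_{n,1}/\sigma_n\Rightarrow N\Big(0,\,4\pi\kappa c^2\int x^4K_1^2\Big),\qquad \hat f_{n,0}/h^2\to c\int x^2K_0\ \text{ in probability}.$$
The first claim follows by Slutsky's lemma.

Under the alternative, continuity of $f$ gives $E|J(\lambda)|^2=2\pi\bar w_nf(0)+o(1)$ uniformly on $|\lambda|\le h$. By (4.5), $\operatorname{sd}(T)=O(\sqrt N)$. Centering changes $T$ by $O(1)$ in $L_2$, since $\int_{|\lambda|\le h}|H|\,d\nu=O(1)$. Thus both estimators converge in probability to $f(0)>0$, and their ratio converges to one. $\square$
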